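# Optimal Multipliers across Sparsity Levels in Sparsity Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted $l_1$ reformulation of the constraint $\|x\|_0\le s$ has no duality gap once the Lagrange multiplier reaches a value $\lambda_s$. We ask how $\lambda_s$ can vary with $s$. For least squares with columns of norm at most one, the known bound is $\lambda_s\le\|b\|$ at every level. We prove that the $j$-th largest $\lambda_s$ is at most $\|b\|/\sqrt j$, for every such matrix. This bound is sharp and extends to smooth nonconvex objectives on a box. At a prescribed level $s\ge1$ the best bound is $4\|b\|/\sqrt{27}$, and under a lower restricted eigenvalue bound $\sigma$ the worst case has order $\|b\|/\sqrt{1+\sigma s}$. We then characterize, up to limits and a shift of the level, all families of dual functions of least squares problems: they are the lower envelopes of those of equicorrelated designs. Finally, we show that the weighted thresholding homotopy method ends at an infeasible point in only a bounded number of stages, and that this fails without warm starts.

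**Keywords:** sparsity constraint, Lagrange dual, exact penalty, trimmed Lasso, homotopy technique.

## 1 Introduction

We study the family of problems

$$v_s=\inf\{f(x):\ \|x\|_0\le s,\ l\le x\le u\},\qquad s=0,1,\dots,n, \tag{1}$$

where $l\le0\le u$ and $f$ is smooth. Zhu, Huang, Jiang and Chen [9] express sparsity as $\|w\circ x\|_1=0$ for a binary weight $w$ with at most $s$ zeros. Dualizing this equation gives

$$g_s(\lambda)=\inf\{f(x)+\lambda\|w\circ x\|_1:\ l\le x\le u,\ w\in\{0,1\}^n,\ \|1-w\|_0\le s\}. \tag{2}$$

The least optimal multiplier is

$$\lambda_s=\inf\{\lambda\ge0:\ g_s(\lambda)=v_s\}.$$

For $\lambda>\lambda_s$, every minimizer in (2) solves (1). The homotopy method of [9] raises $s$ and $\lambda$ together, guided by a sketch of the curves $g_s$ (Figure 2 there). This suggests a question. *How can $\lambda_s$ vary with $s$, and which families of curves $g_s$ actually occur?*

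The size of the multiplier matters. If $f$ is convex with a minimizer $x^*$ on the box, every point that is optimal for its own weight has Lagrangian value at most $f(x^*)+\lambda\|x^*\|_1$. A small exact multiplier therefore excludes poor stationary points. For least squares with a large multiplier, the best fit on every support of size $s$ is optimal for its own weight.

Earlier exactness results form two groups. The first treats one level at a time. Minimizing over $w$ in (2) gives the trimmed Lasso penalty. Gotoh, Takeda and Tono [3] proved it exact for smooth objectives, given a bound on the minimizers. Yagishita and Gotoh [8] treated d-stationary points and rank constraints. The bound in [9] is the maximum of $\|\nabla f\|_\infty$ over the box, which can be infinite when the box is unbounded. For $f(x)=\frac12\|Ax-b\|^2$, Bertsimas, Copenhaver and Mazumder [2] and Amir, Basri and Nadler [1] obtained the threshold $\|b\|\max_i\|A_i\|$, which in [1] also covers local minimizers.

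The second group treats the $l_0$-regularized problem, for which the capped $l_1$ penalty and its relatives are exact [4, 7]. That problem sees only the levels on the lower convex hull of $s\mapsto v_s$. A corresponding comparison of the capped and trimmed penalties appears in [2].

We know of no earlier result that constrains the multipliers of different levels jointly. If $A$ has orthonormal columns, $\lambda_s$ is the $(s+1)$-th largest entry of $|A^Tb|$, and Bessel's inequality gives $\sum_s\lambda_s^2\le\|b\|^2$. We show that the weak form of this inequality holds, with the same constant, for every matrix with columns of norm at most one:

$$|\{s:\lambda_s>\lambda\}|\le\|b\|^2/\lambda^2 .$$

The inequality itself can fail by a logarithmic factor, and by no more. We also find the worst case at a prescribed level and characterize the possible families $g_s$. The proofs use three known ideas: one-coordinate comparisons as in [7], the covering argument of Riesz [6], and Maurey's sampling method [5].

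Section 2 bounds the multipliers. Section 3 characterizes the dual functions of least squares problems. Section 4 treats the homotopy method, and Section 5 concludes.

## 2 Bounds on the optimal multipliers

### 2.1 Notations

Let $B=\{x:l\le x\le u\}$, with $B\neq\{0\}$ and infinite bounds allowed. We assume that $f$ is continuously differentiable, is bounded below on $B$, and satisfies

$$f(x+te_i)\le f(x)+t\nabla_if(x)+\tfrac L2t^2\qquad(x,\ x+te_i\in B) \tag{3}$$

for some $L>0$. Convexity is not assumed. Put $\Delta=f(0)-v_n$. Let $\beta\in(0,\infty]$ be the smallest nonzero number among the $|l_i|$ and $u_i$, and define

$$\eta(\lambda)=\max_{0\le t\le\beta}\left(\lambda t-\tfrac L2t^2\right).$$

Thus $\eta(\lambda)=\lambda^2/(2L)$ when $\lambda\le L\beta$.

We describe a weight by its zero set $W$. Coordinates in $W$ are *free*, and those in its complement $\bar W$ are *penalized*. The Lagrangian is $F_\lambda(x,W)=f(x)+\lambda\|x_{\bar W}\|_1$, and in (2) we may require $|W|=s$. We set $g_s(\infty)=v_s$, and $g_s=g_n$ for $s>n$. Since $g_s\le v_s$ is an infimum of nondecreasing affine functions,

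$$g_s(\lambda)<v_s\iff\lambda<\lambda_s. \tag{4}$$

The $j$-th largest of $\lambda_0,\dots,\lambda_{n-1}$ is denoted by $\lambda_{[j]}$. For a vector $y$, the average of its entries is $\bar y$.

A *normalized least squares problem* has $f(x)=\frac12\|Ax-b\|^2$, $B=\mathbb R^n$, and columns with $\|A_i\|\le1$. For such a problem $L=1$, $\Delta\le\|b\|^2/2$, and the infima in (1) and (2) are attained.

### 2.2 All levels together

We first measure the gain from freeing a coordinate that resists the penalty.

**Lemma 1.** *Let $\lambda>0$, $x\in B$, $x_i\ne0$ and $\operatorname{sign}(x_i)\nabla_if(x)\le-\lambda$. Then there is $\delta$ with $x+\delta e_i\in B$ and*

$$\delta\nabla_if(x)+\tfrac L2\delta^2\le\lambda|x_i|-\eta(\lambda).$$

*Proof.* By symmetry let $x_i>0$. Then $u_i\ge\beta$. Put $t=\min\{\lambda/L,\beta\}$ and $\delta=\max\{t-x_i,0\}$. The new point lies in $B$, and the left side is at most $-\lambda(t-x_i)+\frac L2t^2=\lambda x_i-\eta(\lambda)$. □

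**Lemma 2.** *For every $\lambda>0$,*

$$g_s(\lambda)\ge\min_{0\le k\le n-s}\{v_{s+k}+k\,\eta(\lambda)\}. \tag{5}$$

*Proof.* Take $x\in B$ and $|W|=s$, and visit each penalized nonzero coordinate $i$ once. First replace $x_i$ by a minimizer of $F_\lambda$ on the segment between $0$ and $x_i$, with the other coordinates fixed.

If the new $x_i$ is nonzero, moving it toward zero cannot lower $F_\lambda$, so Lemma 1 applies. In that case replace $x$ by $x+\delta e_i$ and add $i$ to $W$. By (3), this lowers $F_\lambda$ by at least $\eta(\lambda)$.

Suppose that $k$ indices are added in all. The final point vanishes outside the final set $W$, so its Lagrangian value is at least $v_{s+k}$. Hence the initial value was at least $v_{s+k}+k\eta(\lambda)$. □

For $s<n$, let

$$D_s=\max_{1\le k\le n-s}\frac{v_s-v_{s+k}}{k}$$

be the best average gain per additional coordinate beyond level $s$.

**Theorem 1.** *Under the assumptions of Subsection 2.1:*

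*(i) $\eta(\lambda_s)\le D_s$ for all $s<n$. In particular, $\lambda_s$ is finite.*

*(ii) For every $\lambda>0$ and every level $r$,*

$$|\{s\ge r:\lambda_s>\lambda\}|\le\frac{g_r(\lambda)-v_n}{\eta(\lambda)}.$$

*(iii) $\eta(\lambda_{[j]})\le\Delta/j$ for every $j$. Equality can occur for any given $j$, $L$, $\beta$ and $\Delta$.*

*Proof.* Let $0<\lambda<\lambda_s$. By (4), the minimum in (5) is attained at some $k(s)\ge1$, and

$$k(s)\,\eta(\lambda)\le g_s(\lambda)-v_{s+k(s)}. \tag{6}$$

(i) Inequality (6) gives $\eta(\lambda)\le D_s$. Let $\lambda\uparrow\lambda_s$, and note that $\eta$ is continuous and unbounded.

(ii) Call the set $E$, and suppose it is nonempty. Put $s_1=\min E$. Let $s_{p+1}$ be the least element of $E$ that is at least $s_p+k(s_p)$, as long as one exists. The intervals $[s_p,s_p+k(s_p))$ cover $E$. Moreover,

$$g_{s_{p+1}}(\lambda)\le v_{s_{p+1}}\le v_{s_p+k(s_p)}.$$

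Summing (6) over the $s_p$ therefore gives $|E|\,\eta(\lambda)\le g_{s_1}(\lambda)-v_n\le g_r(\lambda)-v_n$.

(iii) Apply (ii) with $r=0$ and $\lambda\uparrow\lambda_{[j]}$, using $g_0(\lambda)\le f(0)$. For equality take $f(x)=\sum_{i=1}^j(\frac L2x_i^2-\mu x_i)$ on $[-\beta,\beta]^j$. Then $\Delta=j\eta(\mu)$, and

$$g_s(\lambda)=v_s-(j-s)\,\eta(\max\{\mu-\lambda,0\}).$$

So $\lambda_s=\mu$ for all $s<j$. □

**Corollary 1.** *If $\beta=\infty$, then $\lambda_{[j]}\le\sqrt{2L\Delta/j}$. If in addition $f$ has a minimizer $x^*$ on $B$, then $\lambda_{[j]}\le2L\|x^*\|_1/j$.*

*Proof.* The first bound is Theorem 1(iii). For the second, use $g_0(\lambda)-v_n\le\lambda\|x^*\|_1$ in Theorem 1(ii). □

For normalized least squares this gives $\lambda_{[j]}\le\|b\|/\sqrt j$. For the average logistic loss with features of mean square at most one, $L=1/4$ and $\Delta\le\log2$. Hence $\lambda_{[j]}\le\sqrt{(\log2)/(2j)}$ for every such data set.

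**Remark.** The bounds of Theorem 1, with $\beta=\infty$, also hold for the constraint $\operatorname{rank}X\le s$. The penalty is then the sum of all but the $s$ largest singular values, and (3) is required along unit rank-one directions. To obtain (5), apply the proof of Lemma 2 to $x\mapsto f(U\operatorname{diag}(x)V^T)$, where $U,V$ come from a singular value decomposition of $X$.

### 2.3 A prescribed level

Theorem 1 does not locate the levels with large multipliers. The next result shows that any level can be one of them, but that a high level requires an ill-conditioned matrix.

**Theorem 2.** *Consider normalized least squares problems and a level $s\ge1$.*

*(i) We have $\lambda_s\le\frac4{\sqrt{27}}\|b\|$. For each $s$ the constant is best possible.*

*(ii) Let $0<\sigma\le1$. If $\|Ax\|^2\ge\sigma\|x\|^2$ for all $2s$-sparse $x$, then*

$$\lambda_s\le\frac{\|b\|}{\sqrt{1+\sigma s/4}}.$$

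*For each $s$ and $\sigma$, some such problem with $b\ne0$ has $\lambda_s\ge\|b\|/(2\sqrt{1+\sigma s})$.*

*Proof.* Let $0<\lambda<\lambda_s$, and let $(x,W)$ attain $g_s(\lambda)$ with $|W|=s$. Put $r=b-Ax$ and $T=\|x_{\bar W}\|_1$. By (4), $T>0$. Optimality gives $A_W^Tr=0$, and $\langle A_i,r\rangle=\lambda\operatorname{sign}(x_i)$ for each penalized nonzero coordinate. Fix one such $i$. Then

$$\langle r,Ax\rangle=\lambda T,\qquad\|r\|\ge\lambda. \tag{7}$$

(i) Scale so that $\|b\|=1$. Write $\|r\|=\sin\alpha$ with $0<\alpha\le\pi/2$, and put $a=\operatorname{sign}(x_i)A_i/\|A_i\|$. By (7), $\langle r,b\rangle\ge\|r\|^2$, so $\angle(r,b)\le\pi/2-\alpha$. Also

$$\sin^2\alpha\le2g_s(\lambda)\le2v_1\le\sin^2\angle(a,b),$$

so $\angle(a,b)\ge\alpha$. If $\alpha\le\pi/4$, then $\lambda\le1/\sqrt2<4/\sqrt{27}$. Otherwise $\angle(a,r)\ge2\alpha-\pi/2>0$, and

$$\lambda\le\langle a,r\rangle\le\sin\alpha\sin2\alpha\le4/\sqrt{27}.$$

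For sharpness take $\cos\alpha=1/\sqrt3$, $b=(1,0)$ and $a_\pm=(\cos\alpha,\pm\sin\alpha)$. For small $\varepsilon>0$, the problem

$$f(y,t)=\tfrac12\|b-\varepsilon\bar y\,a_+-t\,a_-\|^2+\tfrac12\|y-\bar y\mathbf 1\|^2,\qquad(y,t)\in\mathbb R^s\times\mathbb R,$$

is normalized. An $s$-sparse point with $f\le\frac12$ has either $t=0$ or some $y_i=0$. In the second case $|\bar y|\le1$. Thus $v_s\ge\frac12(\sin\alpha-\varepsilon)^2$.

Put $\gamma=\langle b-\cos\alpha\,a_+,a_-\rangle=4/\sqrt{27}$, and let $\lambda<\gamma$. Free the block $y$, and take $y=\varepsilon^{-1}\cos\alpha\,\mathbf 1$ and $t=\gamma-\lambda$. This gives

$$g_s(\lambda)\le\tfrac12\sin^2\alpha-\tfrac12(\gamma-\lambda)^2,$$

which is less than $v_s$ for small $\varepsilon$. Hence $\lambda_s>\lambda$.

(ii) For $j\in W$, penalize $j$, free $i$, and move $x_i$ as in Lemma 1. The Lagrangian changes by at most $\lambda|x_j|-\lambda^2/2$. By optimality, $|x_j|\ge\lambda/2$ for all $j\in W$.

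Draw $i_1,\dots,i_s$ independently from $\bar W$, with probabilities proportional to the magnitudes of the entries of $x$. Let $x'$ equal $x$ on $W$ and $\frac Ts\sum_p\operatorname{sign}(x_{i_p})e_{i_p}$ on $\bar W$. Then $x'$ is $2s$-sparse and has mean $x$, so

$$\sigma s\lambda^2/4\le\mathbb E\|Ax'\|^2\le\|Ax\|^2+T^2/s.$$

By (7), $\|b\|^2\ge\lambda^2+2\lambda T+\|Ax\|^2$. If $T\le2\lambda s$, then $2\lambda T\ge T^2/s$, and $\|b\|^2\ge\lambda^2(1+\sigma s/4)$. If $T>2\lambda s$, then $\|b\|^2\ge\lambda^2(1+4s)$. This proves the upper bound.

For the example put $n=s+1$ and $\sigma'=\max\{\sigma,1/n\}$. Let $\Gamma=A^TA$ have unit diagonal and off-diagonal entries $-(1-\sigma')/s$. Its eigenvalue on $\mathbf 1$ is $\sigma'$, and the others are at least $1$. Take $b=A\mathbf 1$ and put $X=\|b\|^2=\sigma'n$, so that $1\le X\le1+\sigma s$.

By symmetry, the best fit that omits any one column $i$ solves (1). Its residual $r$ satisfies

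$$\langle A_i,r\rangle=1/(\Gamma^{-1})_{ii}\ge X/(1+X)\ge\tfrac12.$$

For $\lambda<\frac12$, a small increase of $x_i$ therefore takes the Lagrangian below $v_s$. Hence $\lambda_s\ge\frac12\ge\|b\|/(2\sqrt{1+\sigma s})$. □

## 3 The dual functions of least squares problems

### 3.1 Equicorrelated designs

For $\pi=(h,a,c)$ with $h,a\ge0$ and $0\le c\le1$, and for $k=0,1,\dots$, define

$$\psi_k^\pi(\lambda)=h+\min_{t,\tau\in\mathbb R}\Big\{\tfrac12\big(a-\sqrt c\,(kt+\tau)\big)^2+\tfrac12(1-c)kt^2+\lambda|\tau|\Big\}. \tag{8}$$

Here $\lambda\in(0,\infty]$, and $\tau=0$ when $\lambda=\infty$. Dualizing the first square gives

$$\psi_k^\pi(\lambda)=h+\max\Big\{a\rho-\tfrac12\Big(1+\frac{kc}{1-c}\Big)\rho^2:\ \rho\ge0,\ \sqrt c\,\rho\le\lambda\Big\}. \tag{9}$$

For $k=0$ the fraction is read as $0$. For $c=1$ and $k\ge1$ the value is $h$. So each curve is a parabolic arc followed by a constant. By (9), $\psi_k^\pi(\lambda)$ is continuous in $\pi$.

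These curves come from the least squares problem

$$f^{\pi,d}(x)=h+\tfrac12\Big(a-\sqrt c\sum_{i=1}^dx_i\Big)^2+\tfrac12(1-c)\|x\|^2,$$

which has $d$ unit columns with all pairwise inner products equal to $c$. Denote its dual functions by $g_k^{\pi,d}$.

**Lemma 3.** *For $d>k$ we have $g_k^{\pi,d}\ge\psi_k^\pi$, and $g_k^{\pi,d}\to\psi_k^\pi$ pointwise as $d\to\infty$.*

*Proof.* Given $x$ and $|W|=k$, let $kt$ be the sum of the free entries and $\tau$ the sum of the others. Then $\|x\|^2\ge kt^2$ and $\|x_{\bar W}\|_1\ge|\tau|$, which gives the inequality.

Conversely, take a minimizer $(t,\tau)$ in (8). Set the free entries to $t$ and the others to $\tau/(d-k)$. The resulting value exceeds $\psi_k^\pi(\lambda)$ by at most $\tau^2/(2(d-k))$. □

The next lemma shows that these designs are extremal. Starting from any level and multiplier, an arbitrary design does at least as well at all higher levels as a matching equicorrelated one.

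**Lemma 4.** *For every normalized least squares problem, level $s$ and $\lambda\in(0,\infty]$, there is $\pi$ such that*

$$g_s(\lambda)=\psi_0^\pi(\lambda),\qquad g_{s+k}(\mu)\le\psi_k^\pi(\mu)\quad\text{for all }k\ge0,\ \mu\in(0,\infty].$$

*Proof.* Let $(x,W)$ attain $g_s(\lambda)$, and put $T=\|x_{\bar W}\|_1$. If $T=0$, take $\pi=(f(x),0,0)$.

Suppose $T>0$. Let $P$ be the projector onto the orthogonal complement of the span of $A_W$. Choose $i\in\bar W$ with probability $|x_i|/T$, and put

$$Z=\operatorname{sign}(x_i)PA_i,\qquad z=\mathbb EZ,\qquad c=\|z\|^2.$$

Then $\mathbb E\|Z-z\|^2\le1-c$. Since $(x,W)$ is optimal,

$$g_s(\lambda)=\tfrac12\|Pb-Tz\|^2+\lambda T\le\tfrac12\|Pb\|^2,$$

so $\langle Pb,z\rangle>0$. Set $a=\langle Pb,z\rangle/\sqrt c$ and $h=\frac12(\|Pb\|^2-a^2)\ge0$. For every real $\theta$,

$$\tfrac12\|Pb-\theta z\|^2=h+\tfrac12(a-\sqrt c\,\theta)^2.$$

Taking $\tau=T$ in (8) shows that $\psi_0^\pi(\lambda)\le g_s(\lambda)$.

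Now fix $k,t,\tau$, and draw $k$ independent indices $i_1,\dots,i_k$ as above. On $\bar W$ define

$$x'=\frac\tau T\,x_{\bar W}+t\sum_{p=1}^k\operatorname{sign}(x_{i_p})e_{i_p},$$

and choose $x'_W$ by least squares. With the free set $W\cup\{i_1,\dots,i_k\}$, the penalty at multiplier $\mu$ is at most $\mu|\tau|$. By independence,

$$\mathbb Ef(x')\le h+\tfrac12\big(a-\sqrt c\,(kt+\tau)\big)^2+\tfrac12(1-c)kt^2.$$

Some outcome is no worse than the mean. Minimizing over $t$ and $\tau$ gives $g_{s+k}(\mu)\le\psi_k^\pi(\mu)$. The case $k=0$, $\mu=\lambda$ completes the equality. □

### 3.2 Characterization

For the converse we place several designs in one problem. Each design can be used only if a whole block of auxiliary coordinates is free, and the sparsity level allows at most one such block.

**Lemma 5.** *Let finitely many pairs $(j_p,\pi_p)$ be given, with $j_p\in\{0,\dots,N\}$ and some $j_p=0$. Put*

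$$G_s=\min_{p:\,j_p\le s}\psi^{\pi_p}_{s-j_p},\qquad0\le s\le N. \tag{10}$$

*For each $M>0$ there is a sequence of normalized least squares problems with $\|b\|=M$ such that, for $0\le s\le N$ and $\lambda\in(0,\infty]$,*

$$g_{N+1+s}(\lambda)\longrightarrow G_s^M(\lambda):=\inf_{0<z\le1}\Big\{\tfrac{M^2}2(1-z)^2+z^2G_s(\lambda/z)\Big\}.$$

*Moreover,*

$$\frac{M^2G_s(\lambda)}{M^2+2G_s(\lambda)}\le G_s^M(\lambda)\le G_s(\lambda). \tag{11}$$

*Proof.* Write $f^{\pi_p,d}(x)=\frac12\|A^px-b^p\|^2$ with $d>N$. For each $p$ introduce variables $x^p\in\mathbb R^d$ and $y^p\in\mathbb R^{K_p}$, where $K_p=N+1+j_p$. Put $z_p=\varepsilon\bar y^p$ and

$$f=\frac{M^2}2\Big(1-\sum_pz_p\Big)^2+\frac12\sum_p\Big(\|A^px^p-z_pb^p\|^2+\|y^p-\bar y^p\mathbf 1\|^2\Big).$$

This is a least squares problem whose right-hand side has norm $M$. The columns of the $x$-variables are unit vectors. The column of $y_i^p$ has squared norm

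$$1-1/K_p+\varepsilon^2(M^2+\|b^p\|^2)/K_p^2,$$

which is at most $1$ for small $\varepsilon$, independently of $d$. We let $\varepsilon\to0$ and $d\to\infty$.

*Upper bound.* Fix $z\in(0,1]$ and $p$ with $j_p\le s$. Free the block $y^p$ and set $y^p=(z/\varepsilon)\mathbf 1$. Let $x^p$ be $z$ times a minimizer for $g^{\pi_p,d}_{s-j_p}(\lambda/z)$, with its free set. Set all other variables to zero. The Lagrangian equals

$$\tfrac{M^2}2(1-z)^2+z^2g^{\pi_p,d}_{s-j_p}(\lambda/z).$$

Lemma 3 gives $\limsup g_{N+1+s}(\lambda)\le G_s^M(\lambda)$.

*Lower bound.* Take a minimizer at level $N+1+s$. Its value is at most $M^2/2$. If some $y_i^p$ is penalized, then $|y_i^p|\le M^2/(2\lambda)$ and $|y_i^p-\bar y^p|\le M$. Hence $z_p=O(\varepsilon)$, uniformly in $d$. Since $N+1+s<2(N+1)$, at most one block $y^p$ is entirely free.

If there is no such block, or if it has $z_p\le0$, the value is at least $M^2/2-O(\varepsilon)$. This suffices, because letting $z\to0$ shows that $G_s^M\le M^2/2$.

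Otherwise $z_p>0$, $j_p\le s$, and at most $s-j_p$ coordinates of $x^p$ are free. By Lemma 3, the value is at least

$$\tfrac{M^2}2(1-z_p)^2+z_p^2G_s(\lambda/z_p)-O(\varepsilon).$$

By (8), $z^2G_s(\lambda/z)$ is nondecreasing in $z$, so we may replace $z_p$ by $\min\{z_p,1\}$. The value is therefore at least $G_s^M(\lambda)-O(\varepsilon)$.

The right inequality in (11) follows by taking $z=1$. For the left one, use $G_s(\lambda/z)\ge G_s(\lambda)$ and minimize over $z$. □

**Definition 1.** Functions $G_0,\dots,G_N:(0,\infty]\to[0,\infty)$ form an *attainable family* if there is a sequence of normalized least squares problems, each with a level $s_0$, along which $g_{s_0+s}\to G_s$ pointwise for $0\le s\le N$.

**Theorem 3.** *A family $G_0,\dots,G_N$ is attainable if and only if, for every $s\le N$ and $\lambda\in(0,\infty]$, there is $\pi$ with*

$$G_s(\lambda)=\psi_0^\pi(\lambda),\qquad G_{s+k}\le\psi_k^\pi\ \text{ on }(0,\infty]\quad(0\le k\le N-s). \tag{12}$$

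*In that case one may take $s_0=N+1$.*

*Proof.* Suppose that the family is attainable, and fix $s$ and $\lambda$. Lemma 4 gives a parameter $\pi$ for each problem in the sequence. By (9) with $\rho=\min\{\lambda,1\}$, we have $\psi_0^\pi(\lambda)\ge h+a\rho-\rho^2/2$, so these parameters are bounded. By continuity, any of their limit points satisfies (12).

Conversely, assume (12), and let $\Sigma\subset(0,\infty]$ be finite and nonempty. For each $s\le N$ and $\lambda\in\Sigma$, take the pair $(s,\pi)$ supplied by (12). The envelope (10) of these pairs agrees with the given family on $\Sigma$. By Lemma 5 with $M$ large, some normalized problem approximates the family on $\Sigma$ as closely as we wish.

Let $\Sigma$ increase to the set of positive rationals together with $\infty$. We obtain a sequence of problems that converges at all these points. By (12), each $G_s$ is a minimum of concave functions, so it is continuous on $(0,\infty)$. The approximating functions are monotone, so they converge everywhere. □

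### 3.3 The largest possible multipliers

We can now find the largest multipliers compatible with given optimal values. Let $V_0\ge\dots\ge V_N=0$. For $s<N$ define

$$\Lambda_s=\sup\{\lambda>0:\ \psi_0^\pi(\lambda)<V_s\text{ for some }\pi\text{ with }\psi_k^\pi(\infty)\ge V_{s+k}\ (0\le k\le N-s)\},$$

with $\sup\emptyset=0$. Put $D_s(V)=\max_{1\le k\le N-s}(V_s-V_{s+k})/k$.

**Corollary 2.** *(i) If a normalized least squares problem has $v_{s_0+s}=V_s$ for $0\le s\le N$, then $\lambda_{s_0+s}\le\Lambda_s$ for $s<N$.*

*(ii) Given $\varepsilon>0$ and numbers $\mu_s<\Lambda_s$, a single normalized problem satisfies $|v_{N+1+s}-V_s|<\varepsilon$ for all $s\le N$ and $\lambda_{N+1+s}>\mu_s$ for all $s<N$.*

*(iii) $\frac12\sqrt{D_s(V)}\le\Lambda_s\le\sqrt{2D_s(V)}$.*

*Proof.* Part (i) follows from Lemma 4 and (4).

For (ii), take the constant pairs $(s,(V_s,0,0))$ for all $s$. For each $s$ with $\mu_s>0$, add a pair $(s,\pi)$ from the definition of $\Lambda_s$ with $\psi_0^\pi(\mu_s)<V_s$. The envelope (10) has $G_s(\infty)=V_s$ for all $s$, and $G_s(\mu_s)<V_s$ whenever $\mu_s>0$. Apply Lemma 5 with $M$ large, and then (4).

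The upper bound in (iii) follows from (ii) and Theorem 1(i), since $V_N=0$ and all optimal values are nonnegative. For the lower bound, fix $k$ and put

$$\delta=V_s-V_{s+k},\qquad\pi=\big(V_{s+k},\sqrt{2k\delta},\tfrac12\big).$$

By (9), $\psi_i^\pi(\infty)=V_{s+k}+k\delta/(i+1)$. This is at least $V_s$ for $i<k$ and at least $V_{s+k}$ for all $i$, so it is always at least $V_{s+i}$. Also $\psi_0^\pi(\lambda)\le V_{s+k}+2\lambda\sqrt{k\delta}$, which is less than $V_s$ for $0<\lambda<\frac12\sqrt{\delta/k}$. □

Thus, for every shape of the sequence of optimal values, Theorem 1(i) can be attained within a factor $2\sqrt2$ at all levels at once. A sequence with a single drop shows how far Bessel's inequality can fail. Write $H_N=\sum_{j=1}^N1/j$.

**Corollary 3.** *For each $N\ge1$ there is a normalized least squares problem with $\|b\|=1$ and*

$$\lambda_{2N+1-j}>\frac1{6\sqrt j},\qquad j=1,\dots,N.$$

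*Consequently, over all normalized problems with $\|b\|=1$,*

$$\frac{H_N}{36}\le\sup\sum_{s=0}^{2N}\lambda_s^2\le H_{2N+1}.$$

*Proof.* Take $V_s=\frac12$ for $s<N$ and $V_N=0$. The pairs in the preceding proof give an envelope with $G_{N-j}(\infty)=\frac12$, and with $G_{N-j}(\lambda)<\frac12$ for $\lambda<1/\sqrt{8j}$.

Apply Lemma 5 with $M=1$. By (11), $G^1_{N-j}(\infty)\ge\frac14$. For $\lambda=1/(6\sqrt j)$, the choice $z=\frac12$ gives

$$G^1_{N-j}(\lambda)\le\tfrac18+\tfrac14G_{N-j}(2\lambda)<\tfrac14.$$

The first claim follows from (4). The upper bound on the sum follows from Corollary 1. □

## 4 Weighted thresholding homotopy method

The preceding results concern global minimizers of the Lagrangian. We now prove a similar count for the points that the method of [9] computes. Its stationarity theorem [9, Theorem 3] assumes that the output has zero penalty, and we bound how often this can fail.

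In this section $\nabla f$ is $L_f$-Lipschitz, $L\ge L_f$ is the step parameter, and $\eta$ is defined with this $L$. A weighted thresholding step from $x$, at level $s$ and multiplier $\mu$, is

$$(x^+,W^+)\in\operatorname*{argmin}_{z\in B,\ |W|\le s}\Big\{f(x)+\langle\nabla f(x),z-x\rangle+\tfrac L2\|z-x\|^2+\mu\|z_{\bar W}\|_1\Big\}. \tag{13}$$

The homotopy uses levels $s_1<\dots<s_N$ and multipliers $0<\mu_1\le\dots\le\mu_N$. Stage $1$ starts at $0$, and each later stage starts at the previous output. Stage $k$ repeats (13) with $(s_k,\mu_k)$ until $\|x^+-x\|\le\varepsilon$, and returns $(x^k,W^k)=(x^+,W^+)$.

**Theorem 4.** *If $2L\varepsilon<\mu_1$, then at most $\Delta/\eta(\mu_1-2L\varepsilon)$ stages end with a nonzero penalty. Every other stage $k$ returns a feasible point of (1) at level $s_k$.*

*Proof.* Put $T_k=\|x^k_{\bar W^k}\|_1$, and define

$$\Phi_k=\frac{f(x^k)-v_n}{\mu_k}+T_k\quad(k\le N),\qquad\Phi_{N+1}=0.$$

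Since $L\ge L_f$, the value $F_\mu(x^+,W^+)$ is at most the expression in (13) at any admissible $(z,W)$. Taking $z=x$ and using $\mu_{k+1}\ge\mu_k$, we get $\Phi_1\le\Delta/\mu_1$ and $\Phi_{k+1}\le\Phi_k$.

Suppose that $T_k>0$, and choose $i\notin W^k$ with $x_i^k\ne0$. Let $x$ be the iterate preceding $x^k$. Optimality in (13) gives

$$\operatorname{sign}(x_i^k)\big(\nabla_if(x)+L(x_i^k-x_i)\big)\le-\mu_k.$$

Hence $\operatorname{sign}(x_i^k)\nabla_if(x^k)\le-(\mu_k-2L\varepsilon)$. Take $\delta$ from Lemma 1 and put $q=f(x^k)+\delta\nabla_if(x^k)+\frac L2\delta^2$. Then

$$v_n\le q\le f(x^k)+\mu_k|x_i^k|-\eta(\mu_k-2L\varepsilon).$$

For $k<N$, the pair $(x^k+\delta e_i,W^k\cup\{i\})$ is admissible in the first step of stage $k+1$. Therefore

$$\Phi_{k+1}\le\frac{q-v_n}{\mu_k}+T_k-|x_i^k|\le\Phi_k-\frac{\eta(\mu_k-2L\varepsilon)}{\mu_k}.$$

This also holds for $k=N$, because the middle expression is nonnegative. By the definition of $\eta$, the ratio $\eta(\mu-2L\varepsilon)/\mu$ is nondecreasing in $\mu$. Summing over the stages with $T_k>0$ proves the bound. □

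The warm starts are essential, as the following example shows.

**Example.** Fix $0<\lambda<\frac12$ and $n\ge2$, and put $\kappa=\min\{\lambda,1/n\}$. On $B=\mathbb R^n$ take

$$b=(1,0),\qquad A_1=\dots=A_{n-1}=\kappa(1,-1),\qquad A_n=(0,1),\qquad L=2>L_f.$$

Run (13) from $0$ with multiplier $\lambda$ at any level $1\le s<n$. A step frees the $s$ largest entries, in magnitude, of $y=x-\nabla f(x)/L$, and soft-thresholds the others at $\lambda/L$. By symmetry we may assume that the first step frees $1,\dots,s$.

Put $q=\kappa sx_1$. As long as this free set is kept and $x_{s+1},\dots,x_{n-1}$ stay zero, the iteration is

$$q^+=q+\tfrac12s\kappa^2(1+x_n-2q),\qquad x_n^+=\tfrac12\max\{x_n+q-\lambda,0\}.$$

This map preserves order. Its iterates increase from $(0,0)$ to the unique fixed point $(1-\lambda,1-2\lambda)$, and they satisfy $0\le x_n\le q$. Hence $0\le y_j\le\lambda/2$ for $s<j<n$. After the first step we also have $y_j<y_1$ for these $j$, and $0\le y_n\le q<y_1$. So the pattern persists.

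The limit has $s+1$ nonzero entries at every one of the $n-1$ levels. With warm starts, Theorem 4 allows at most $2/(\lambda-4\varepsilon)^2$ infeasible stages, whatever the value of $n$.

## 5 Conclusions

The optimal multipliers of the different sparsity levels are jointly limited by the total decrease of the objective. Any prescribed level may need a multiplier comparable with the previously known bound. Without box constraints, however, a given multiplier $\lambda$ leaves a duality gap at no more than $2L\Delta/\lambda^2$ levels, and a count of the same form holds for the infeasible stages of the homotopy method. For least squares, the attainable families of dual functions are exactly the envelopes described in Theorem 3.

Two questions remain open. We have not found the best constant in the logarithmic bound of Corollary 3. Also, Theorem 3 allows a shift of the level and does not fix $\|b\|$. A description that starts at level zero must include further constraints, such as the one in Theorem 2(i).
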